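# Density Estimation When Every Replicate Has Its Own Error Variance

Claude

*Autonomous unpublished manuscript*

**Abstract** A random variable is measured $m$ times, with normal errors, on each of $n$ units. Every measurement has its own unknown variance. The variances have a known upper bound but may depend in any way on each other and on the true value. We study the minimax mean integrated squared error for the latent density over a Sobolev ball of order $\beta$, for $2\le m\le n^{1/(2\beta+1)}$. When $m/\log_2\log n$ stays away from one, we show that its order is $\{\min(m\log n,\ 2^m\log m)\}^{-\beta}$. In the remaining window we determine it to within a factor of order $(\log m)^\beta$. No fixed number of replicates identifies the density. Yet for every $\eta>0$, $(1+\eta)\log_2\log n$ replicates give the rate available with known equal variances, while $\log_2\log n$ replicates do not.

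**Keywords** Deconvolution · Extrapolation · Measurement error · Minimax rate · Partial identification

## 1 Introduction

The problem studied here is to estimate the density $f$ of a random variable $X$ that is seen only through repeated noisy measurements. We observe

$$W_{r,j}=X_r+V_{r,j}^{1/2}Z_{r,j},\qquad r=1,\dots,n,\quad j=1,\dots,m, \tag{1}$$

where the vectors $(X_r,V_{r,1},\dots,V_{r,m})$ are independent and identically distributed, and the $Z_{r,j}$ are independent $\mathrm N(0,1)$ variables, independent of these vectors. The variances $V_{r,j}$ are unobserved. They have a known upper bound, which we scale to one. Nothing else is assumed about their joint distribution with $X_r$.

McIntyre and Stefanski (2011) treated the case in which the measurements on a unit share one variance. Given the true values, their estimator is unbiased for an error-free kernel estimator as soon as $m\ge2$. Although they take the errors to be independent of $X_r$, this property survives when the variance depends on $X_r$, as it appears to in their automobile emissions data. It does rely on the equality of variances within a unit. That equality is doubtful when replicates are recorded on different days, as theirs were, or by different instruments. We ask how many replicates make up for its loss.

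For normal errors with known variance, logarithmic rates of convergence go back to Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991). Replicates are used to handle an unknown error distribution by Li and Vuong (1998), Delaigle et al. (2008) and Capitao-Miniconi et al. (2024). Delaigle and Meister (2008, Sect. 4) allow replicates of the same value to have different error distributions. In all of these papers the errors are independent of $X$. Staudenmayer et al. (2008) let the variance be a function of $X$, and Hu and Schennach (2008) allow general errors that are conditionally independent given $X$. None of these assumptions need hold in (1).

Other work lets the number of replicates grow. Jochmans and Weidner (2019) allow the variance to depend on $X$ and remove the leading bias, of order $1/m$, from the empirical distribution of the unit means. Closest in form to our result are the rates of Tian et al. (2017) and Vinayak et al. (2019) for binomial mixtures. Liu (2027) extends them to conditionally independent and identically distributed measurements with bounded mean and variance. There the minimax Wasserstein error has order $\max\{n^{-1/2},(m\log n)^{-1/2},m^{-1}\}$, so the identification error $m^{-1}$ dominates until $m$ is of order $\log n$. To our knowledge, no minimax result is available for model (1).

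We find that the transition in (1) comes exponentially earlier. Over a Sobolev ball of order $\beta$, and for $2\le m\le n^{1/(2\beta+1)}$, the minimax mean integrated squared error (MISE) has order

$$\begin{cases}(m\log n)^{-\beta}, & m\ge(1+\eta)\log_2\log n,\\[2pt] (2^m\log m)^{-\beta}, & m\le(1-\eta)\log_2\log n,\end{cases} \tag{2}$$

for each fixed $\eta\in(0,1)$. The first line is the rate when all variances are known to equal one. The second is the order of the largest squared distance between two densities that the data cannot distinguish. Between the two ranges our bounds differ by a factor of order at most $(\log m)^\beta$, and we do not close this gap.

The term $2^m$ has a simple source. Changing the sign of a coefficient in a linear combination of replicates changes the multiple of $X$ but not the error variance. After rescaling, $m$ replicates therefore supply $2^{m-1}$ measurements of $X$ whose variances are known multiples of a single unknown number. These can be extrapolated to variance zero. Extrapolation in the error variance is the idea of Cook and Stefanski (1994), and Devanarayan and Stefanski (2002) implemented it with contrasts of replicates having a common variance. We obtain the further factor $\log m$ by using complex coefficients.

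Section 2 constructs the estimators and relates them to that of McIntyre and Stefanski. In Sect. 3 we state the main theorem and prove its upper and lower bounds. The results concern rates, and we have not tried to optimize constants.

### 1.1 Background

We drop the index $r$ when discussing one unit. For $a,u\in\mathbb C^m$ write $a\cdot u=\sum_j a_ju_j$ and $a^2=(a_1^2,\dots,a_m^2)$. The Euclidean and $\ell^1$ norms are $|a|$ and $\|a\|_1$. The Fourier transform is $\Phi_f(t)=\int e^{itx}f(x)\,dx$. Let

$$\mathcal H=\{a\in\mathbb C^m: a_1+\dots+a_m=1\}.$$

For $a\in\mathcal H$ and real $t$, the normal moment generating function gives

$$E(e^{it\,a\cdot W}\mid X,V)=e^{itX}e^{-t^2V\cdot a^2/2},\qquad E(|e^{it\,a\cdot W}|^2\mid X,V)\le e^{2t^2|\operatorname{Im}a|^2}. \tag{3}$$

Put $N=2^{m-1}$, and let $\mathcal E$ be the set of the $N$ vectors $\epsilon\in\{-1,1\}^m$ with $\epsilon_1=1$. For $\epsilon$ uniform on $\mathcal E$, $u\in\mathbb C^m$ and integers $q\ge1$,

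$$E|\epsilon\cdot u|^2=|u|^2,\qquad E|\epsilon\cdot u|^{2q}\le q^q|u|^{2q}. \tag{4}$$

For real $u$ this is Khintchine's inequality, whose constant is $(2q-1)!!\le q^q$. Minkowski's inequality extends it to complex $u$.

## 2 The deconvolution estimator

### 2.1 Averages of kernel estimators

Given a compactly supported complex measure $\nu$ on $\mathcal H$ and a bandwidth $1/\tau$, define

$$\widehat f(x)=\operatorname{Re}\,\frac1n\sum_{r=1}^n\int\frac{\sin\{\tau(x-a\cdot W_r)\}}{\pi(x-a\cdot W_r)}\,\nu(da). \tag{5}$$

In view of (3), its bias and variance are governed by

$$b(\tau)=\sup_{|t|\le\tau,\ v\in[0,1]^m}\left|\int e^{-t^2v\cdot a^2/2}\,\nu(da)-1\right|,\qquad B(\tau)=\int e^{\tau^2|\operatorname{Im}a|^2}\,|\nu|(da). \tag{6}$$

Throughout this section $C$ denotes an absolute constant whose value may change.

#### 2.1.1 Connection to the McIntyre–Stefanski estimator

Let $\nu$ be the distribution of $a=m^{-1}(1,\dots,1)+im^{-1/2}\theta$, where $\theta$ is uniform on the real unit vectors whose coordinates sum to zero. Then (5) is the estimator of McIntyre and Stefanski (2011) with the sinc kernel, which builds on Stefanski et al. (2005). Here $B(\tau)=e^{\tau^2/m}$ and $\sum_j a_j^2=0$. The integral in $b(\tau)$ therefore equals one whenever $v_1=\dots=v_m$.

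For unequal variances the same device would require $a_j^2=0$ for every $j$, which is impossible on $\mathcal H$.

### 2.2 Real coefficients

Fix integers $J\ge0$ and $k\ge1$ with $J+2k\le m$. Choose disjoint blocks of replicates of sizes $\lceil k2^{-j}\rceil$, $j=0,\dots,J$. These sizes sum to at most $J+2k$. Let $Y_0,\dots,Y_J$ be the block means, and for $\epsilon\in\{-1,1\}^J$ set

$$d_\epsilon=1+\sum_{j=1}^J\epsilon_j2^{-j-1},\qquad W^\epsilon=\frac1{d_\epsilon}\Big(Y_0+\sum_{j=1}^J\epsilon_j2^{-j-1}Y_j\Big),\qquad w_\epsilon=\prod_{\epsilon'\ne\epsilon}\frac{d_\epsilon^2}{d_\epsilon^2-d_{\epsilon'}^2}.$$

The $M=2^J$ numbers $d_\epsilon$ form a grid of spacing $1/M$ in $(1/2,3/2)$. Each $W^\epsilon$ equals $a\cdot W$ for a real $a\in\mathcal H$, and we let $\nu$ put mass $w_\epsilon$ at that point. Thus (5) is a linear combination of $M$ ordinary kernel estimators.

**Lemma 2.2.1** *For this measure, $b(\tau)\le\{7\tau^2/(kM)\}^M$ and $B(\tau)\le9^M$.*

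*Proof* Given $(X,V)$, the variance of $W^\epsilon$ is $\omega z_\epsilon$, where $z_\epsilon=d_\epsilon^{-2}<4$. The factor $\omega$ does not depend on $\epsilon$ and satisfies

$$\omega\le\frac1k+\sum_{j=1}^J4^{-j-1}\frac{2^j}{k}\le\frac5{4k}.$$

The $w_\epsilon$ are the Lagrange weights for extrapolating from the nodes $z_\epsilon$ to zero. The $M$th derivative of $z\mapsto e^{-t^2\omega z/2}$ is bounded by $(t^2\omega/2)^M$ on $[0,\infty)$. The interpolation remainder formula gives

$$\Big|\sum_\epsilon w_\epsilon e^{-t^2\omega z_\epsilon/2}-1\Big|\le\frac{(t^2\omega/2)^M4^M}{M!}\le\Big(\frac{7t^2}{kM}\Big)^M.$$

Next, $d_\epsilon^2/(d_\epsilon+d_{\epsilon'})\le3/2$. By the equal spacing,

$$B(\tau)=\sum_\epsilon|w_\epsilon|\le\sum_{l=0}^{M-1}\frac{(3M/2)^{M-1}}{l!\,(M-1-l)!}=\frac{(3M)^{M-1}}{(M-1)!}\le(3e)^M\le 9^M.\qquad\square$$

### 2.3 Complex coefficients

Lemma 2.2.1 controls the bias up to $\tau^2$ of order $2^m$. We now reach order $2^m\log m$. For an integer $q\ge1$ and $s=u^2$, define

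$$P_q(s)=\prod_{\epsilon\in\mathcal E}\{1-(\epsilon\cdot u)^{2q}\}.$$

The product is even in each $u_j$, so $P_q$ is a real polynomial in $s$ of degree $qN$. It satisfies

$$P_q(0)=1,\qquad P_q(a^2)=0\quad(a\in\mathcal H). \tag{7}$$

Write $P=P_1$. By (3), the data give access to $e^{-t^2v\cdot s/2}$ on the zero set of $P$, and we want its value at $s=0$. We extrapolate along a complex curve through the origin. The curve should meet this zero set many times, while the real parts of its coordinates stay nearly nonnegative.

Our curve is built from rotated Cauchy kernels. This is a familiar example showing that harmonic conjugation of functions with values in $(\mathbb R^m,\|\cdot\|_1)$ can increase norms by a factor of order $\log m$.

**Lemma 2.3.1** *There is an absolute constant $A\ge1$ with the following property. For each $m\ge2$ there is a $\mathbb C^m$-valued function $s(z)$, holomorphic near the closed unit disc, such that $s(0)=0$,*

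$$|s_j(z)|\le A,\qquad \operatorname{Re}s_j(z)\ge-\frac{A}{m\log m}\qquad(|z|\le1), \tag{8}$$

*and*

$$\frac1{2\pi}\int_0^{2\pi}\log|P\{s(e^{i\theta})\}|\,d\theta\ge N. \tag{9}$$

*Proof* For $K\ge32$ and $\lambda\in[1,2]$, take $s=\lambda s^0$, where

$$s_j^0(z)=\frac{K}{m\log m}\,\frac{\alpha_j}{1-\alpha_j},\qquad \alpha_j=\Big(1-\frac1m\Big)e^{2\pi ij/m}z.$$

Since $|1-\alpha_j|\ge1/m$ and $\operatorname{Re}\{\alpha_j/(1-\alpha_j)\}\ge-1/2$, (8) holds with $A=3K$.

Let $|z|=1$, and take the arguments of the $\alpha_j$ in $(0,2\pi]$. The $l$th smallest is at most $2\pi l/m$, and for that index $|1-\alpha_j|\le8l/m$. Also $|\alpha_j|\ge1/2$. Summing over $l$ gives $\|s^0(z)\|_1\ge K/16$.

Write $s^0(z)=u^2$ and $G=(\epsilon\cdot u)^2$, with $\epsilon$ uniform on $\mathcal E$. By (4) and the Paley–Zygmund inequality, $\Pr(|G|\ge K/32)\ge1/16$. There is an absolute constant $C_0$ such that

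$$\int_1^2\log|1-\lambda y|\,d\lambda\ge\log^+|y|-C_0\qquad(y\in\mathbb C),$$

because the integral minus $\log^+|y|$ is continuous and has a finite limit at infinity.

The average over $\lambda$ of the left side of (9) is therefore at least $N\{\log(K/32)/16-C_0\}$. Choose $K$ so that this is at least $N$. Then (9) holds for some $\lambda$. $\square$

The points where this curve meets the zero set of $P$ may be very close together. The next lemma avoids the need to separate them. Put

$$\mathcal K=\{a\in\mathcal H:|a|\le2(1+\sqrt A)m\},\qquad \|F\|_{\mathcal K}=\max_{a\in\mathcal K}|F(a^2)|.$$

**Lemma 2.3.2** *There is a linear map $F\mapsto\widetilde F$ on the entire functions on $\mathbb C^m$ such that $(F-\widetilde F)/P$ is entire and*

$$|\widetilde F(s)|\le e^{CmN}\|F\|_{\mathcal K}\qquad\text{whenever }\max_j|s_j|\le A.$$

*Proof* Write $s=(s_1,s')$ and $s'=u^2$, now with $u=(u_2,\dots,u_m)$. Regrouping the linear factors of $P$ gives

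$$P(s)=\prod_{\epsilon\in\{-1,1\}^{m-1}}\{y_\epsilon(u)-s_1\},\qquad y_\epsilon(u)=(1-\epsilon\cdot u)^2.$$

Let $\widetilde F(\cdot,s')$ be the polynomial of degree less than $N$ that interpolates $F(\cdot,s')$ at these zeros, counted with multiplicity. By Hermite's formula,

$$F(s)-\widetilde F(s)=P(s)\,\frac1{2\pi i}\oint\frac{F(y,s')}{P(y,s')(y-s_1)}\,dy,$$

where the contour is any sufficiently large circle. The integral is entire in $s$, and hence so is $\widetilde F$.

To prove the bound, fix $s$ and put $u(\zeta)=u+\zeta(2^{-2},\dots,2^{-m})$ for $|\zeta|\le1$. For $\epsilon\ne\epsilon'$,

$$y_\epsilon\{u(\zeta)\}-y_{\epsilon'}\{u(\zeta)\}=\{(\epsilon'-\epsilon)\cdot u(\zeta)\}\{2-(\epsilon+\epsilon')\cdot u(\zeta)\}.$$

Each factor on the right is either the constant 2 or an affine function of $\zeta$ whose slope is a nonzero integer multiple of $1/N$. These factors have at most $N^2$ zeros altogether. Hence some circle $|\zeta|=\varrho$, with $0<\varrho\le1$, is at distance at least $1/(4N^2)$ from all of them.

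On this circle the nodes $y_\epsilon\{u(\zeta)\}$ are separated by at least $(4N^3)^{-2}$ and have modulus at most $Cm^2$. The value interpolated at the node indexed by $\epsilon$ is $F(a^2)$, where

$$a=\big(1-\epsilon\cdot u(\zeta),\ \epsilon_2u_2(\zeta),\dots,\epsilon_mu_m(\zeta)\big)\in\mathcal K.$$

Lagrange's formula now gives $|\widetilde F\{s_1,u(\zeta)^2\}|\le N(Cm^2N^6)^N\|F\|_{\mathcal K}$ on the circle. By the maximum principle the same bound holds at $\zeta=0$. $\square$

**Proposition 2.3.3** *Let $m\ge2$ and $\tau^2=N(\log m)/A$. There is a complex measure $\nu$ on $\mathcal K$ for which $b(\tau)\le e^{-N/2}$ and $B(\tau)\le\exp(Cm^32^m)$.*

*Proof* Let $\Theta$ be the finite Blaschke product formed from the zeros of $P\{s(z)\}$ in $|z|<1$, with multiplicity. Jensen's formula, (9) and $P(0)=1$ give $|\Theta(0)|\le e^{-N}$. Define

$$\ell(F)=\widetilde F(0)-\frac{\Theta(0)}{2\pi}\int_0^{2\pi}\frac{\widetilde F\{s(e^{i\theta})\}}{\Theta(e^{i\theta})}\,d\theta.$$

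By Lemma 2.3.2, $|\ell(F)|\le2e^{CmN}\|F\|_{\mathcal K}$. The Hahn–Banach and Riesz theorems provide a measure $\nu$ on $\mathcal K$, of total variation at most $2e^{CmN}$, such that $\ell(F)=\int F(a^2)\,\nu(da)$ for all entire $F$. Since $|a|\le Cm$ on $\mathcal K$, the bound on $B(\tau)$ follows.

The function $(F-\widetilde F)\{s(z)\}/\Theta(z)$ is holomorphic near the closed disc. Its mean value property yields

$$F(0)-\ell(F)=\frac{\Theta(0)}{2\pi}\int_0^{2\pi}\frac{F\{s(e^{i\theta})\}}{\Theta(e^{i\theta})}\,d\theta.$$

Take $F(s)=e^{-t^2v\cdot s/2}$ with $|t|\le\tau$ and $v\in[0,1]^m$. By (8), the right side has modulus at most $\exp\{-N+A\tau^2/(2\log m)\}=e^{-N/2}$. $\square$

## 3 Mean integrated squared error

### 3.1 The minimax risk

Fix $\beta>0$ and $L>0$. Let $\mathcal P_m$ consist of the distributions of $(X,V)$ on $\mathbb R\times[0,1]^m$ under which $X$ has a density $f$ with

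$$\|f\|_{(\beta)}^2=\frac1{2\pi}\int(1+t^2)^\beta|\Phi_f(t)|^2\,dt\le L.$$

Define

$$R_{n,m}=\inf_{\widehat f}\ \sup_{\mathcal P_m}E\|\widehat f-f\|_2^2,$$

where the infimum is over all estimators based on (1). Let $R^{\rm eq}_{n,m}$ be the corresponding risk under the restriction $V_1=\dots=V_m$. Put

$$\Lambda=\min(\log n,\,2^m),\qquad S=\Lambda\log(e2^m/\Lambda).$$

From here on, $c$ and $C$ are positive constants that may depend on $\beta$ and $L$.

**Theorem 3.1.1** *There are $c$, $C$ and $n_0$, depending only on $\beta$ and $L$, such that the following hold for $n\ge n_0$ and $2\le m\le n^{1/(2\beta+1)}$.*

(a) $c\{\min(m\log n,\ S\log m)\}^{-\beta}\le R_{n,m}\le CS^{-\beta}$.

(b) *If $\log n\ge m^42^m$, then* $c(2^m\log m)^{-\beta}\le R_{n,m}\le C(2^m\log m)^{-\beta}$.

(c) $c(m\log n)^{-\beta}\le R^{\rm eq}_{n,m}\le C(m\log n)^{-\beta}$. *The same bounds hold when all variances are known to equal one.*

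*The upper bounds are attained by estimators of the form (5) that do not depend on $\beta$ or $L$.*

Part (c) is the classical rate for error variance $1/m$, and is included as the benchmark. The theorem is proved in Sects. 3.2 and 3.3. We first derive (2) from it.

**Corollary 3.1.2** *Let $m^*=\log_2\log n$, fix $\eta\in(0,1)$, and let $n\to\infty$ with $2\le m\le n^{1/(2\beta+1)}$. Uniformly over $|m/m^*-1|\ge\eta$,*

$$R_{n,m}\asymp\{\min(m\log n,\ 2^m\log m)\}^{-\beta}.$$

*The ratio $R_{n,m}/R^{\rm eq}_{n,m}$ is bounded for $m\ge(1+\eta)m^*$, and tends to infinity uniformly for $m\le m^*$.*

*Proof* If $m\ge(1+\eta)m^*$, then $S=\{1+(m-m^*)\log2\}\log n\asymp m\log n$, and eventually $m\log n\le2^m\log m$. Apply (a) and (c). If $m\le(1-\eta)m^*$, then eventually $\log n\ge m^42^m$, and (b) applies.

For all $m\le m^*$ we have $S=2^m$. By (a) and (c), the ratio is then at least $c(2^{m^*-m}m/\log m)^\beta$, which diverges uniformly. $\square$

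### 3.2 Upper bounds

Before the real part is taken, the estimator (5) has Fourier transform

$$\frac1n\sum_r\int e^{it\,a\cdot W_r}\,\nu(da)$$

on $[-\tau,\tau]$, and zero elsewhere. By (3), (6) and Minkowski's inequality, this statistic estimates $\Phi_f(t)$ with bias at most $b(\tau)$ and variance at most $B(\tau)^2/n$. Parseval's identity gives

$$E\|\widehat f-f\|_2^2\le L\tau^{-2\beta}+\frac\tau\pi\Big\{b(\tau)^2+\frac{B(\tau)^2}{n}\Big\}.$$

If $\tau^2\le2m\log n$, the restriction on $m$ implies $\tau^{2\beta+1}\le Cn^{2/3}$. The MISE is therefore at most $C\tau^{-2\beta}$ provided that

$$\tau^2\le2m\log n,\qquad B(\tau)^2\le81n^{1/3},\qquad \tau^{2\beta+1}b(\tau)^2\le C. \tag{10}$$

*Part (c).* Use the measure of Sect. 2.1.1 with $\tau^2=(m\log n)/6$. Under equal variances the term $b(\tau)$ is absent, and (10) holds.

*Part (a).* Use Sect. 2.2 with

$$J=\max\{0,\lfloor\log_2(\Lambda/16)\rfloor\},\qquad k=\lfloor(m-J)/2\rfloor.$$

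For $n\ge3$ we have $\Lambda/32\le M\le\max(1,\Lambda/16)\le\Lambda$. Moreover,

$$m-J\ge\max\{2,\log(2^m/\Lambda)\}\ge\tfrac12\log(e2^m/\Lambda),\qquad k\ge(m-J)/3.$$

Hence $kM\ge S/192$. Take $\tau^2=c_1S$, where the absolute constant $c_1\le1$ is so small that $7\tau^2/(kM)\le e^{-32}$. Lemma 2.2.1 then gives $b(\tau)\le e^{-\Lambda}$ and $B(\tau)^2\le81^M\le81n^{1/3}$.

The first condition in (10) holds because $S\le2m\log n$. For the third, either $\Lambda=\log n$ and $b(\tau)\le1/n$, or $\Lambda=2^m$ and $\tau^2\le S=\Lambda$. It holds in both cases.

*Part (b).* Use Proposition 2.3.3. Since $\log n\ge m^42^m$, we have $B(\tau)^2\le n^{1/3}$ once $m$ exceeds an absolute constant. The other conditions in (10) are immediate. For smaller $m$, the bound follows from (a), because $S=2^m$ and $\log m$ is bounded. $\square$

#### 3.2.1 Non-normal errors

The upper bound in (a) does not need normality. Suppose that the units are independent and identically distributed, and that, given $X$ and possibly other latent variables, the errors are independent and symmetric about zero, with even moments no larger than those of $\mathrm N(0,1)$.

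Then $U=d_\epsilon(W^\epsilon-X)$ has the same conditional distribution for every $\epsilon$. Comparing expansions term by term with the normal case bounds its $2M$th moment by $(2M-1)!!\{5/(4k)\}^M$.

The $M$th derivative of $\cos\sqrt z$ is a constant multiple of $\int_0^1(1-y^2)^{M-1}\cos(y\sqrt z)\,dy$. On $[0,\infty)$ it is therefore bounded by its absolute value at zero, $M!/(2M)!$. It follows that the $M$th derivative of the conditional expectation of $\cos(tU\sqrt z)$ is bounded by $\{5t^2/(8k)\}^M$, exactly as in Lemma 2.2.1. The variance bound is unchanged because the coefficients are real.

Thus the MISE is again at most $CS^{-\beta}$. In particular, the rate $(m\log n)^{-\beta}$ is attained in this larger model when $(1+\eta)m^*\le m\le n^{1/(2\beta+1)}$.

### 3.3 Lower bounds

We perturb the density of $X$ at a high frequency and cancel the effect on the data by perturbing the distribution of the variances.

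Fix a nonzero, real, even function $\kappa$ whose Fourier transform is infinitely differentiable and supported in $[-1,1]$. For $\tau\ge1$ let $\psi(x)=\kappa(x)\cos(2\tau x)$. Then $\Phi_\psi$ is supported in $\{t:||t|-2\tau|\le1\}\subset\{|t|\ge\tau\}$, and

$$\int\psi=0,\qquad\|\psi\|_2^2=\tfrac12\|\kappa\|_2^2,\qquad\|\psi\|_{(\beta)}\le C\tau^\beta.$$

Define real functions $\psi_k$ by $\Phi_{\psi_k}(t)=(2/t^2)^k\Phi_\psi(t)$. Every Schwartz function $h$ satisfies

$$(1+x^2)|h(x)|\le\int(|\Phi_h|+|\Phi_h''|). \tag{11}$$

Consequently,

$$(1+x^2)|\psi_k(x)|\le C(k+1)^2(2/\tau^2)^k\le C(8/\tau^2)^k. \tag{12}$$

For a signed measure $\Delta$ on $\mathbb R\times[1/2,1]^m$, let $g_\Delta$ be the integral with respect to $\Delta(dx,dv)$ of the conditional density of $W$ given $(X,V)=(x,v)$.

**Lemma 3.3.1** *Suppose that $\Delta$ has $x$-marginal $\psi(x)\,dx$, and that $|\Delta|\le C_1(1+x^2)^{-1}dx\,\mu(dv)$ for a probability measure $\mu$ on $[1/2,1]^m$. If $\|g_\Delta\|_1\le1/n$, then $R_{n,m}\ge c\tau^{-2\beta}$, where $c$ depends only on $\beta$, $L$ and $C_1$.*

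*Proof* Let $f_0$ be a Cauchy density with scale so large that $\|f_0\|_{(\beta)}\le\sqrt L/2$. For a sufficiently small $\delta=\delta(\beta,L,C_1)\le1/2$, both of

$$\Pi_\pm=f_0(x)\,dx\,\mu(dv)\pm\delta\tau^{-\beta}\Delta \tag{13}$$

belong to $\mathcal P_m$. Their marginal densities are $f_\pm=f_0\pm\delta\tau^{-\beta}\psi$.

The total variation distance $d$ between the two distributions of the whole sample is at most $n\delta\|g_\Delta\|_1\le1/2$. By Le Cam's two-point inequality, any estimator has risk at least $\|f_+-f_-\|_2^2(1-d)/4$ under one of them. $\square$

#### 3.3.1 Equal variances

Let $\Delta$ be the product of $\psi(x)\,dx$ and the point mass at $(1,\dots,1)$, and let $\mu$ be that point mass. Factoring the normal density into the mean and the contrasts shows that $\|g_\Delta\|_1=\|h\|_1$, where $\Phi_h(t)=\Phi_\psi(t)e^{-t^2/(2m)}$. By (11), $\|h\|_1\le Ce^{-\tau^2/(4m)}$.

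With $\tau^2=8m\log n$, the argument of Lemma 3.3.1 applies for large $n$. All variances equal one under (13). This proves the lower bound in (c), and also

$$R_{n,m}\ge c(m\log n)^{-\beta}. \tag{14}$$

#### 3.3.2 Unequal variances

We turn the polynomial relation (7) into a differential operator, in the spirit of Wijsman's (1958) method for incomplete exponential families. The operator is applied to a convolution of uniform densities, a classical construction (Hörmander 1983, Sect. 1.3). The main work is to keep the resulting signed measure bounded at the frequency reached by Proposition 2.3.3, up to a constant factor.

**Proposition 3.3.2** *There is an absolute constant $C_2$ with the following property. Let $m\ge23$, let $D$ be an integer with $m^5\le D\le2^m$, and put*

$$q=\max\{2,\lceil\log(2^m/D)\rceil\},\qquad\tau^2=C_2\,qD\log m.$$

*Then some $\Delta$ satisfies the marginal and domination conditions of Lemma 3.3.1, with an absolute constant $C_1$, and has $\|g_\Delta\|_1\le Ce^{-D}$. If $D=2^m$, then $g_\Delta=0$.*

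*Proof* **Step 1: the coefficients of $P_q$.** Write $P_q(s)=\sum_\gamma p_\gamma s^\gamma$. For a multi-index $\gamma$, put $|\gamma|=\sum_j\gamma_j$ and $\gamma^\gamma=\prod_j\gamma_j^{\gamma_j}$, with $0^0=1$. By (4),

$$\log|P_q(s)|\le N(q\|s\|_1)^q.$$

Hence

$$|P_q(s)|\le e^k\qquad\text{when}\quad\|s\|_1\le\rho_k:=q^{-1}(k/N)^{1/q}. \tag{15}$$

The choice of $q$ ensures that $1/\rho_k\le eq(D/k)^{1/2}$ for $1\le k\le D$. Cauchy's inequality with radii $\rho_k\gamma_j/k$ now gives

$$|p_\gamma|\le(e^2q\sqrt{kD})^k/\gamma^\gamma\qquad(1\le|\gamma|=k\le D). \tag{16}$$

**Step 2: a smooth density for the variances.** Start with an infinitely differentiable density supported in $[1/2,3/4]$. Convolve it with the uniform densities on $[0,h_l]$ and $[0,h_l']$, $l=1,\dots,D$, where

$$h_l=\frac1{32\,ml},\qquad h_l'=\frac1{32(l+D/m^5)\log m}.$$

The widths sum to at most $1/4$, since $1+\log D\le2m$ and $\log(1+m^5)\le6\log m$. The resulting density $\chi$ is thus supported in $[1/2,1]$.

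The derivative of the uniform density on $[0,h]$ is a measure of total variation $2/h$. Placing one derivative on each of the first $l$ factors of either family shows that

$$\|\chi^{(l)}\|_1\le\big[64\min\{ml,\ (l+D/m^5)\log m\}\big]^l\qquad(1\le l\le D). \tag{17}$$

Let $\chi_\gamma(v)=\prod_j\chi^{(\gamma_j)}(v_j)$ and $C_3=256e^3$. We claim that

$$\sum_{|\gamma|=k}|p_\gamma|\,\|\chi_\gamma\|_1\le(C_3\,qD\log m)^k\qquad(1\le k\le D). \tag{18}$$

If $k\le D/m^4$, use the first bound in (17). There are at most $m^k$ multi-indices, and $\sqrt{kD}\le D/m^2$. By (16), the sum is at most $m^k(64m)^k(e^2qD/m^2)^k$.

If $k>D/m^4$, then $k\ge m$, so there are at most $2^{k+m-1}\le4^k$ multi-indices. Use the second bound in (17), together with

$$\prod_{j:\gamma_j>0}\Big(1+\frac{D}{m^5\gamma_j}\Big)^{\gamma_j}\le e^{D/m^4}\le e^k.$$

The sum is then at most $4^k(64e\log m)^k(e^2qD)^k$. This proves (18).

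**Step 3: the perturbation.** Set $C_2=16C_3$ and

$$\Delta(dx,dv)=\sum_{|\gamma|\le D}p_\gamma\,\psi_{|\gamma|}(x)\,\chi_\gamma(v)\,dx\,dv.$$

Its $x$-marginal is $\psi(x)\,dx$, because $p_0=1$ and $\int\chi_\gamma=0$ for $\gamma\ne0$. By (12), its density is bounded in absolute value by

$$\frac{C}{1+x^2}\sum_{|\gamma|\le D}(8/\tau^2)^{|\gamma|}|p_\gamma\chi_\gamma(v)|.$$

By (18), the sum has integral between one and two. Normalizing it gives the required $\mu$.

**Step 4: the effect on the data.** Let $Q(s)=\sum_{|\gamma|\le D}p_\gamma s^\gamma$. For $\xi\in\mathbb R^m$ put $t=\sum_j\xi_j$. The Fourier transform of $g_\Delta$ at $\xi$ is $\int e^{itx-v\cdot\xi^2/2}\,\Delta(dx,dv)$, which vanishes when $|t|<\tau$. Otherwise $a=\xi/t$ lies in $\mathcal H$, and integration by parts in $v$ gives

$$\Phi_{g_\Delta}(\xi)=\Phi_\psi(t)\,Q(a^2)\int e^{-v\cdot\xi^2/2}\chi_0(v)\,dv. \tag{19}$$

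If $D=2^m$, then $q=2$ and $Q=P_2$. In that case $g_\Delta=0$ by (7).

For general $D$, write $P_q(za^2)=\sum_k\lambda_kz^k$ and put $\varrho=\rho_D/|a|^2$. By (15), $|\lambda_k|\le e^D\varrho^{-k}$ for every $k$. By (7),

$$Q(a^2)=\sum_{k\le D}\lambda_k=-\sum_{k>D}\lambda_k.$$

Use the first sum when $\varrho<2$ and the second when $\varrho\ge2$. In both cases,

$$|Q(a^2)|\le2(2e/\varrho)^D\le2(2e^2q|\xi|^2/\tau^2)^D.$$

The integral in (19) is at most $e^{-|\xi|^2/4}$, and $|\xi|^{2D}e^{-|\xi|^2/8}\le(8D/e)^D$. Therefore

$$|\Phi_{g_\Delta}(\xi)|\le C(16eqD/\tau^2)^De^{-|\xi|^2/8}\le Ce^{-3D}e^{-|\xi|^2/8}.$$

Since $(2\pi)^{-m}(8\pi)^{m/2}\le1$, Fourier inversion gives $\|g_\Delta\|_\infty\le Ce^{-3D}$.

Finally, consider

$$\Omega=\{w\in\mathbb R^m:|w_1|\le2e^D,\ |w_j-w_1|\le4\sqrt D\text{ for }j\ge2\}.$$

Its volume is $4e^D(8\sqrt D)^{m-1}\le4e^{2D}$, because $m^5\le D\le2^m$. Hence $\int_\Omega|g_\Delta|\le Ce^{-D}$.

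An observation falls outside $\Omega$ only if $|x|>e^D$ or some error exceeds $2\sqrt D$ in absolute value. The domination in Step 3 gives

$$\int_{\Omega^c}|g_\Delta|\le C(e^{-D}+2me^{-2D})\le Ce^{-D}.\qquad\square$$

*Completion of the proof of Theorem 3.1.1* Given (14), it remains to show that $R_{n,m}\ge c(S\log m)^{-\beta}$. This also gives the lower bound in (b), where $S=2^m$. There are three cases.

If $m\ge23$ and $\log n\ge m^5$, apply Proposition 3.3.2 with $D=\min(2^m,\lceil2\log n\rceil)$. Then $\|g_\Delta\|_1\le1/n$ for large $n$. Since $\Lambda\le D\le3\Lambda$ and $q\le2\log(e2^m/\Lambda)$, we have $\tau^2\le CS\log m$. Lemma 3.3.1 gives the bound.

If $m\ge23$ and $\log n<m^5$, then $S\ge(\log n)\log(e2^m/m^5)\ge cm\log n$, and (14) suffices.

If $m<23$, then $R_{n,m}\ge R_{n,23}$, because replicates can be discarded. Proposition 3.3.2 with 23 replicates and $D=2^{23}$, together with Lemma 3.3.1, shows that $R_{n,23}\ge c$ for every $n$. This is enough, since $S\log m\ge\log2$. $\square$

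#### 3.3.3 The limit of identification

The same arguments determine what remains unknown when the distribution of the data is given exactly.

**Corollary 3.3.3** *Let $\mathcal D_m$ be the supremum of $\|f_+-f_-\|_2^2$ over pairs of distributions in $\mathcal P_m$ that give $W$ the same distribution. For every $m\ge2$,*

$$c(2^m\log m)^{-\beta}\le\mathcal D_m\le C(2^m\log m)^{-\beta}.$$

*Proof* The two-point inequality gives $\mathcal D_m\le4R_{n,m}$ for every $n$, so the upper bound follows from Theorem 3.1.1(b) with $n$ large.

For the lower bound when $m\ge23$, use the pair (13) with the measure of Proposition 3.3.2 and $D=2^m$. When $m<23$, take the pair constructed for 23 replicates and discard the extra coordinates. $\square$
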